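# A short convergence proof for a decomposition method for box-constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This note concerns the ε-MVD decomposition algorithm of Cassioli and Sciandrone for minimizing a continuously differentiable, possibly nonconvex, function over a box. We give a short and self-contained proof that every limit point of the iterates is stationary, provided that the tolerance ε is smaller than each side of the box. The proof consists of one inequality on the working set and one passage to the limit. The proviso is absent from the original statement, but it is tacitly used in the original proof and cannot be removed: on the five-dimensional unit cube we exhibit a polynomial for which the conclusion fails for every ε ≥ 1.

**Keywords** Decomposition methods · Working set selection · Reduced gradient · Global convergence

## 1 Introduction

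We study the box-constrained problem

$$
\min f(x) \quad \text{s.t.} \quad l \le x \le u, \tag{1}
$$

where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and $-\infty\le l_i<u_i\le+\infty$ for all $i$. A decomposition method treats (1) by optimizing a few variables at a time, in the following way.

### 1.1 General decomposition scheme

**Data.** A point $x^0$ with $l\le x^0\le u$.

**For** $k=0,1,\dots$, select a working set $W^k\subseteq\{1,\dots,n\}$ and compute

$$
x^{k+1}\in\arg\min\{f(x):\ l\le x\le u,\ \ x_i=x_i^k \text{ for } i\notin W^k\}. \tag{2}
$$

As in [2], the subproblems (2) are assumed to have solutions, which need not be unique.

Greedy rules for $W^k$ measure the violation of optimality either by the projected gradient or by the reduced gradient. The first choice gives the Gauss–Southwell rule, whose convergence theory does not need convexity [11]. The second comes from the training of support vector machines [4] and has been analyzed for convex problems in [5,6]. Its weakness is that a variable with a large derivative may have almost no room to move (see, e.g., [9]).

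Cassioli and Sciandrone [2] addressed this weakness with the ε-MVD algorithm, which safeguards the reduced gradient rule near the bounds and allows arbitrary further variables in the working set. Their main result [2, Proposition 5] is that all limit points are stationary, with no convexity assumption. Their proof, the only one known to us, is by contradiction and goes through nested cases and subsequences. It relies on the convergence theory of an auxiliary Armijo line search and on a result of [7] about feasible steps.

Here we prove the result without these tools. We observe that the ε-MVD rule is a Gauss–Southwell rule up to truncation at a constant, and we take limits in the inequality that expresses this fact.

The statement in [2] needs one correction. It allows any $\epsilon>0$, while we assume

$$
0<\epsilon<\min_{1\le i\le n}\,(u_i-l_i). \tag{3}
$$

The proof in [2] also needs (3): in its Case (IIa), conditions (b) and (c) are handled by analogy with (a), and (3) is what keeps the descent direction feasible at the limit point. In the Appendix we show that without (3) the statement is false.

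The general ideas behind our argument are known. Taking limits in the optimality inequality of a subproblem is the classical device for block coordinate descent [1, Sect. 2.7], and it is also used for the maximum block improvement method [3]. The analysis of a selection rule through continuous measures of suboptimality appears in List and Simon [8] for convex quadratic programs. Tseng and Yun [11] relax the Gauss–Southwell rule by asking only for a fixed fraction of the largest violation, and our inequality (8) is a variant of their condition. What we add is the observation that ε-MVD satisfies (8), the resulting proof, and the counterexample. No result of these papers is used below.

## 2 Notation and preliminary results

We write $\mathcal F$ for the feasible set of (1), $[\,\cdot\,]^+$ for the projection onto $\mathcal F$, and $e_j$ for the $j$-th unit vector. A maximum of nonnegative quantities over the empty set is taken to be zero.

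*On stationarity conditions*

A point $x\in\mathcal F$ is *stationary* if $\nabla f(x)^Td\ge0$ for every feasible direction $d$ at $x$. Call an index $i$ *violating* at $x$ if

$$
\nabla_i f(x)>0 \text{ and } x_i>l_i, \qquad\text{or}\qquad \nabla_i f(x)<0 \text{ and } x_i<u_i .
$$

Since $\mathcal F$ is a product of intervals, $x$ is stationary if and only if no index is violating. The *reduced gradient* is given by $\nabla_i^{\rm red}f(x)=\nabla_i f(x)$ if $i$ is violating, and $\nabla_i^{\rm red}f(x)=0$ otherwise.

*On the Gauss–Southwell rule*

For $x\in\mathcal F$ define the residuals

$$
r_i(x)=\big|x_i-[x-\nabla f(x)]_i^+\big|=
\begin{cases}
\min\{|\nabla_i f(x)|,\ x_i-l_i\} & \text{if } \nabla_i f(x)\ge0,\\[2pt]
\min\{|\nabla_i f(x)|,\ u_i-x_i\} & \text{if } \nabla_i f(x)<0.
\end{cases} \tag{4}
$$

The first expression shows that $r_i$ is continuous. The second shows that $r_i(x)>0$ exactly when $i$ is violating at $x$. The Gauss–Southwell rule requires $W^k$ to contain an index that maximizes $r_i(x^k)$.

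## 3 Convergence of the decomposition algorithm

We first recall the algorithm of [2]. At iteration $k$, put $g=\nabla f(x^k)$ and $g^{\rm red}=\nabla^{\rm red}f(x^k)$. When the sets involved are nonempty, choose

$$
j^k\in\arg\max_j\{g_j:\ g_j>0,\ x_j^k\ge l_j+\epsilon\},\qquad
p^k\in\arg\min_p\{g_p:\ g_p<0,\ x_p^k\le u_p-\epsilon\}. \tag{5}
$$

Then set

$$
I_L^k=\{h:\ x_h^k\le l_h+\epsilon,\ \ g_h^{\rm red}>g_{j^k}\}, \tag{6}
$$

$$
I_U^k=\{h:\ x_h^k\ge u_h-\epsilon,\ \ g_h^{\rm red}<g_{p^k}\}, \tag{7}
$$

where $g_{j^k}$, respectively $g_{p^k}$, is replaced by $0$ if the index does not exist. (In [2] these thresholds are written with $g^{\rm red}$, which agrees with $g$ at the violating indices $j^k$ and $p^k$.)

**ε-MVD algorithm**

**Data.** $x^0\in\mathcal F$ and $\epsilon>0$.

**For** $k=0,1,\dots$

1. If some index $i^k$ maximizing $|g_i^{\rm red}|$ satisfies one of the conditions

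   (a) $l_{i^k}+\epsilon\le x^k_{i^k}\le u_{i^k}-\epsilon$,

   (b) $x^k_{i^k}\le l_{i^k}+\epsilon$ and $g_{i^k}<0$,

   (c) $x^k_{i^k}\ge u_{i^k}-\epsilon$ and $g_{i^k}>0$,

   let $W^k$ be any set containing $i^k$.
2. Otherwise, let $W^k$ be any set containing $I_L^k$, $I_U^k$ and those of $j^k,p^k$ that exist.
3. Compute $x^{k+1}$ by (2).

The rule omits a violating variable only if it selects another one that is at least as steep and has a definite amount of room to move. The next proposition expresses this in terms of the residuals.

**Proposition 1** *Assume* (3), *and let $\rho=\min\{\epsilon,\ \min_i(u_i-l_i)-\epsilon\}>0$. At every iteration of the ε-MVD algorithm,*

$$
\max_{j\in W^k} r_j(x^k)\ \ge\ \min\{\rho,\ r_i(x^k)\},\qquad i=1,\dots,n. \tag{8}
$$

*Proof* We may suppose that $i\notin W^k$ and $r_i(x^k)>0$, so that $g_i^{\rm red}=g_i\ne0$. By (4), it suffices to find $j\in W^k$ such that $|g_j|\ge|g_i|$ and $x_j^k$ is at distance at least $\rho$ from the bound towards which $-g_j$ points.

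If $W^k$ is chosen in Step 1, take $j=i^k$. Then $|g_j|\ge|g_j^{\rm red}|\ge|g_i^{\rm red}|=|g_i|$. The distance is at least $\epsilon$ under (a), and at least $u_j-l_j-\epsilon$ under (b) or (c).

If $W^k$ is chosen in Step 2 and $g_i>0$, then $j^k$ exists and $g_{j^k}\ge g_i$. This follows from (5) when $x_i^k\ge l_i+\epsilon$, and from $i\notin I_L^k$ otherwise. Take $j=j^k$, whose distance is at least $\epsilon$ by (5). The case $g_i<0$ is symmetric, with $p^k$ and $I_U^k$ in place of $j^k$ and $I_L^k$. □

We can now prove the main result of [2].

**Proposition 2** *Assume* (3), *and let $\{x^k\}$ be generated by the ε-MVD algorithm. Then each limit point $\bar x$ of $\{x^k\}$ is stationary.*

*Proof* The values $f(x^k)$ are nonincreasing, so $f(\bar x)\le f(x^k)$ for all $k$. As there are finitely many working sets, we can take a subsequence along which $x^k\to\bar x$ and $W^k$ is a fixed set $W$.

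Let $j\in W$ and let $t$ be a real number in $[l_j,u_j]$. Along the subsequence, the point $x^k+(t-x_j^k)e_j$ is feasible for (2), whence

$$
f(\bar x)\ \le\ f(x^{k+1})\ \le\ f\big(x^k+(t-x_j^k)e_j\big)\ \longrightarrow\ f\big(\bar x+(t-\bar x_j)e_j\big).
$$

Thus no feasible change of the $j$-th coordinate of $\bar x$ decreases $f$, and so $r_j(\bar x)=0$ for every $j\in W$. Taking limits in (8) along the subsequence gives $0\ge\min\{\rho,r_i(\bar x)\}$ for every $i$. Since $\rho>0$, all residuals vanish at $\bar x$. □

The last proof uses the selection rule only through (8). The Gauss–Southwell rule satisfies (8) for every $\rho>0$, so the same lines also prove its convergence [2, Proposition 4], which is given a separate argument in the appendix of [2].

Assumption (3) enters only in the distance estimate under (b) and (c). If the bound tests in these two conditions are changed to $x^k_{i^k}\le u_{i^k}-\epsilon$ and $x^k_{i^k}\ge l_{i^k}+\epsilon$, respectively, then both proofs hold for every $\epsilon>0$, with $\rho=\epsilon$. For the algorithm as published, on the cube $[0,1]^5$, Proposition 2 covers all $\epsilon<1$ and the example below excludes all $\epsilon\ge1$.

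## Appendix

This appendix is not needed for the convergence proof. It shows that (3) cannot be dropped, or even relaxed to a weak inequality. As in Powell's examples for cyclic coordinate search [10], the iterates keep jumping between separate regions while the objective values converge.

**Proposition 3** *Let $\mathcal F=[0,1]^5$. There are a polynomial $f$ and a sequence with a nonstationary limit point which, for every $\epsilon\ge1$, is a run of the ε-MVD algorithm. Every subproblem in this run has a unique solution.*

*Proof* Write $x=(y,w,v,s,z)$ and let $f=(1-s)A+sB$, where

$$
A=w^2+(2y-w)^2+(4v-y^2)^2,\qquad B=y^2+(2w-y)^2+2v-z .
$$

Since $\epsilon\ge1$, every violating index satisfies (b) or (c). Hence, at a nonstationary point, any working set containing a maximizer of $|g_i^{\rm red}|$ is admissible. For $0<t\le1/2$ consider the feasible points

$$
P(t)=\big(t,\ t/2,\ t^2/4,\ 1,\ 0\big),\qquad Q(t)=\big(t,\ 2t,\ t^2/4,\ 0,\ 0\big).
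$$

*From $P(t)$ to $Q(t/4)$.* At $P(t)$ the gradient is $(2t,0,2,-t^2,-1)$ and the reduced gradient is $(2t,0,2,0,-1)$. The largest violation belongs to $v$, so we may select the variables $y,v,s$. With $w=t/2$ and $z=0$ fixed, we have

$$
A\ge w^2,\qquad B=2w^2+2(y-w)^2+2v\ge2w^2 ,
$$

and $A=w^2$ exactly when $y=w/2$ and $v=y^2/4$. The unique solution of (2) therefore has $s=0$, $y=t/4$ and $v=t^2/64$. This point is $Q(t/4)$.

*From $Q(t)$ to $P(t)$.* At $Q(t)$ the gradient is $(0,4t,0,13t^2/2,0)$ and the reduced gradient is $(0,4t,0,0,0)$. We may thus select the variables $w,s$. With $y=t$, $v=t^2/4$ and $z=0$ fixed, we have

$$
A=2t^2+2(w-t)^2,\qquad B=\tfrac32t^2+(2w-t)^2 .
$$

The unique solution of (2) has $s=1$ and $w=t/2$. This point is $P(t)$.

Starting from $x^0=P(1/2)$, we obtain a run with $x^{2m}=P(4^{-m}/2)\to(0,0,0,1,0)$. At this limit point $z=0$ and $\partial f/\partial z=-1$, so it is not stationary. □

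## References

1. Bertsekas, D.P.: Nonlinear Programming, 2nd edn. Athena Scientific, Belmont (1999)
2. Cassioli, A., Sciandrone, M.: A convergent decomposition method for box-constrained optimization problems. Optim. Lett. **3**, 397–409 (2009)
3. Chen, B., He, S., Li, Z., Zhang, S.: Maximum block improvement and polynomial optimization. SIAM J. Optim. **22**, 87–107 (2012)
4. Joachims, T.: Making large-scale SVM learning practical. In: Advances in Kernel Methods: Support Vector Learning. MIT Press, Cambridge (1998)
5. Karimireddy, S.P., Koloskova, A., Stich, S.U., Jaggi, M.: Efficient greedy coordinate descent for composite problems. arXiv:1810.06999 (2018)
6. Lin, C.-J.: On the convergence of the decomposition method for support vector machines. IEEE Trans. Neural Netw. **12**, 1288–1298 (2001)
7. Lin, C.-J., Lucidi, S., Palagi, L., Risi, A., Sciandrone, M.: Decomposition algorithm model for singly linearly-constrained problems subject to lower and upper bounds. J. Optim. Theory Appl. **141**, 107–126 (2009)
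8. List, N., Simon, H.U.: A general convergence theorem for the decomposition method. In: Learning Theory (COLT 2004). Springer, Berlin (2004). doi:10.1007/978-3-540-27819-1_25
9. Nutini, J., Schmidt, M., Laradji, I.H., Friedlander, M., Koepke, H.: Coordinate descent converges faster with the Gauss-Southwell rule than random selection. arXiv:1506.00552 (2015)
10. Powell, M.J.D.: On search directions for minimization algorithms. Math. Program. **4**, 193–201 (1973)
11. Tseng, P., Yun, S.: A coordinate gradient descent method for nonsmooth separable minimization. Math. Program. **117**, 387–423 (2009)
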